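# A Short Proof of Distributional Soft Policy Evaluation under the Cramér Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional soft policy iteration evaluates a policy by iterating a Bellman operator on the laws of entropy-regularised returns. Wang, Deng, Lyu, Redmond and Li proved that, under a uniform first-moment condition on the one-step reward-entropy shift, this operator is a $\sqrt\gamma$-contraction of the finite-Cramér domain into itself, with a unique fixed point and geometrically convergent iterates. We prove the whole statement, on arbitrary state and action spaces, from two applications of the inequality $(\mathbb Ef)^2\le\mathbb Ef^2$. The first is the classical Lipschitz bound. The second places an explicit fixed point in the domain. The domain is then the set of fields at finite distance from a fixed point, so its invariance requires no estimate. Neither completeness nor Banach's theorem is used. We also show that the domain is invariant exactly when it contains a fixed point, and give a one-step criterion for this.

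**Keywords:** Distributional Reinforcement Learning; Soft Policy Evaluation; Cramér Metric; Contraction.

## 1 Introduction

Distributional reinforcement learning (DRL) describes a policy through the law of its return (Bellemare et al., 2017, 2023). Maximum-entropy reinforcement learning adds a log-probability term to that return (Haarnoja et al., 2018). Distributional soft policy iteration (DSPI) combines the two (Duan et al., 2022), and the basic question about its evaluation step is whether repeated Bellman updates converge.

Wang et al. (2026b) answer this question for the Cramér metric, the $L^2$ distance between cumulative distribution functions (CDFs). This distance can be infinite, so they work with CDF fields that stay within bounded distance of the Dirac law $\delta_0$. Their proof has four parts: an integral estimate showing that the operator preserves this domain, a Lipschitz bound, a completeness theorem imported from Wang et al. (2026a), and Banach's theorem.

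The proof becomes shorter when distances are measured from a different centre. The operator moves $\delta_0$, which is why invariance appears to need an estimate of its own. However, any element of the domain can replace $\delta_0$ in its definition, and the law of the discounted sum of the shifts is an element that the operator does not move. With this centre, invariance, uniqueness and convergence are three readings of one inequality.

The paper makes two contributions.

- We give a self-contained proof of the evaluation theorem of Wang et al. (2026b), with the same hypothesis, domain and constant. One moment bound on a geometric series replaces the invariance estimate, the completeness theorem and Banach's theorem together.
- We show that this recentring is available whenever the domain is invariant, and that this happens exactly when the laws of the one-step shift lie in the domain. The main proof does not depend on this supplement.

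Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Section 4 contains the theorem and its complete proof. Section 5 gives the exact criterion. Sections 6 and 7 discuss scope and conclude.

## 2 Related work

The factor $\sqrt\gamma$ for the Cramér metric is due to Rowland et al. (2018, Proposition 2), who obtain it from convexity and a change of variable. Wang et al. (2026b) use the same calculation in the soft setting. It is also Step 1 below, and we claim no improvement on that one-line step. Our simplification concerns the rest of the theorem. A Wasserstein contraction for a closely related soft operator appears in Jhaveri et al. (2025).

Solving an affine distributional equation by a random series is classical in the theory of perpetuities (Vervaat, 1979), and Gerstenberg et al. (2023) develop this approach for distributional Bellman equations. Bellemare et al. (2023, Chapter 4) already deduce convergence by comparing the iterates with the return law. They treat invariance of the finite domain and membership of the return law in it as two conditions.

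The closest argument we know is that of Gerstenberg et al. (2024, Section 4.1), for finite Markov decision processes without entropy. As we do, they state the Lipschitz bound for possibly infinite distances, quoting a general theorem on homogeneous, regular and convex metrics. They then handle the two conditions separately. For invariance, they indicate an argument from the triangle inequality, the Lipschitz bound and a hypothesis on the one-step reward laws. For membership, they combine an existence theorem, a transfer of moments from rewards to returns, and an inclusion of a moment class in the Cramér domain.

We drop the first of these two arguments, because membership already implies invariance. We obtain membership from the same inequality that gives the Lipschitz bound.

## 3 Preliminaries and notation

This section recalls the setting of Wang et al. (2026b) and records the inequality on which the proof rests.

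### 3.1 Trajectories and soft shifts

Let $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ be a Markov decision process on measurable state and action spaces, with $\gamma\in(0,1)$. Fix a stationary policy $\pi$ and an entropy coefficient $\alpha\ge0$. As usual, the kernels, the reward and the density or mass function $\pi(a\mid s)$ are measurable.

Write $x=(s,a)$ and $X_t=(S_t,A_t)$, and let $\mathbb P_x$ be the law of the trajectory that starts at $X_0=x$ and then follows $\pi$. The *soft shift* at time $t$ is

$$
B_t:=R_t-\gamma\alpha\log\pi(A_{t+1}\mid S_{t+1}),\qquad R_t=\mathcal R(S_t,A_t,S_{t+1}),
$$

which is assumed to be well defined and finite almost surely.

We use only the Markov property: given the trajectory up to $X_t$, including $B_0,\dots,B_{t-1}$, the sequence $(X_{t+j},B_{t+j})_{j\ge0}$ has law $\mathbb P_{X_t}$. The dependence between $B_0$ and $X_1$ is arbitrary.

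### 3.2 CDF fields and the Cramér distance

A *CDF field* is a family $F=(F_x)$ of CDFs such that $F_x(z)$ is measurable in $x$ for each $z$. Measurability is the usual convention that makes the Bellman expectation meaningful. By right-continuity, $F_x(z)$ is then jointly measurable in $(x,z)$.

With $\|\cdot\|$ denoting the $L^2(\mathbb R)$ norm, put

$$
d_{\mathrm{Cr}}(F,G):=\sup_x\|F_x-G_x\|\in[0,\infty]
$$

for any two CDF fields. This satisfies the triangle inequality. It vanishes only when $F=G$, since right-continuous functions that agree almost everywhere are equal.

Let $H_x(z):=\mathbf 1\{0\le z\}$ be the constant field of $\delta_0$. The admissible domain is

$$
\mathcal X^{\mathrm{cdf}}:=\{F:\ d_{\mathrm{Cr}}(F,H)<\infty\}.
$$

If $f$ is a bounded, jointly measurable random function on $\mathbb R$, then $(\mathbb Ef(z))^2\le\mathbb E[f(z)^2]$ for each $z$. Integrating in $z$ and using Tonelli's theorem gives

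$$
\|\mathbb Ef\|^2\le\mathbb E\|f\|^2, \tag{1}
$$

where either side may be infinite.

## 4 CDF-level soft policy evaluation

We first state the hypothesis and define the operator. We then prove the theorem and relate its fixed point to the soft return.

### 4.1 The operator on CDF fields

The hypothesis is the first-moment condition of Wang et al. (2026b).

**Assumption 1 (First moment of the soft shift).** $M:=\sup_x\mathbb E_x|B_0|<\infty$.

The operator can be defined on all CDF fields, without this assumption.

**Definition 2 (Soft Bellman operator on CDF fields).** For a CDF field $F$, let $W$ have conditional CDF $F_{X_1}$ given $(B_0,X_1)$, and set

$$
(\mathcal TF)_x(z):=\mathbb P_x(B_0+\gamma W\le z)=\mathbb E_x\!\left[F_{X_1}\!\left(\frac{z-B_0}{\gamma}\right)\right]. \tag{2}
$$

The second equality follows by conditioning on $(B_0,X_1)$. The middle expression is a CDF in $z$ and the last is measurable in $x$, so $\mathcal TF$ is a CDF field. Since

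$$
\frac{z-B_0}{\gamma}=\frac{z-R_0}{\gamma}+\alpha\log\pi(A_1\mid S_1),
$$

$\mathcal T$ is the operator $\mathcal T^\pi_{\mathrm{cdf}}$ of Wang et al. (2026b).

### 4.2 Contraction, fixed point and convergence

The following statement comprises their contraction theorem together with their self-map, fixed-point and convergence results.

**Theorem 3 (Soft policy evaluation under the Cramér metric).** *Under Assumption 1, the following hold.*

1. *$\mathcal T$ maps $\mathcal X^{\mathrm{cdf}}$ into itself, and $d_{\mathrm{Cr}}(\mathcal TF,\mathcal TG)\le\sqrt\gamma\,d_{\mathrm{Cr}}(F,G)$ for all CDF fields $F,G$.*
2. *The series $Z:=\sum_{t\ge0}\gamma^tB_t$ converges almost surely, and $F^\star_x(z):=\mathbb P_x(Z\le z)$ is the unique fixed point of $\mathcal T$ in $\mathcal X^{\mathrm{cdf}}$.*
3. *For every $F\in\mathcal X^{\mathrm{cdf}}$ and $k\ge0$, we have $d_{\mathrm{Cr}}(\mathcal T^kF,F^\star)\le\gamma^{k/2}d_{\mathrm{Cr}}(F,F^\star)<\infty$.*

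**Proof.** *Step 1: the Lipschitz bound.* For any CDF fields $F,G$, apply (1) to $f(z)=(F_{X_1}-G_{X_1})\bigl((z-B_0)/\gamma\bigr)$. The substitution $z=B_0+\gamma y$ gives

$$
\|(\mathcal TF)_x-(\mathcal TG)_x\|^2\le\mathbb E_x\|f\|^2=\gamma\,\mathbb E_x\|F_{X_1}-G_{X_1}\|^2\le\gamma\,d_{\mathrm{Cr}}(F,G)^2.
$$

Taking the supremum over $x$ proves the inequality in part 1.

*Step 2: a fixed point in the domain.* The Markov property gives $\mathbb E_x|B_t|\le M$, so $\mathbb E_x\sum_t\gamma^t|B_t|\le M/(1-\gamma)$ and $Z$ converges absolutely almost surely. Write $Z=B_0+\gamma W$ with $W=\sum_{t\ge0}\gamma^tB_{t+1}$. Given $(B_0,X_1)$, the variable $W$ has CDF $F^\star_{X_1}$, again by the Markov property. Hence (2) says that $\mathcal TF^\star=F^\star$.

Now apply (1) to $f(z)=\mathbf 1\{Z\le z\}-\mathbf 1\{0\le z\}$. Since $f^2$ is the indicator of an interval of length $|Z|$,

$$
\|F^\star_x-H_x\|^2\le\mathbb E_x|Z|\le\frac{M}{1-\gamma}. \tag{3}
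$$

Thus $F^\star\in\mathcal X^{\mathrm{cdf}}$.

*Step 3: recentring.* By the triangle inequality, $\mathcal X^{\mathrm{cdf}}=\{F:\ d_{\mathrm{Cr}}(F,F^\star)<\infty\}$. For $F$ in this set, Step 1 gives

$$
d_{\mathrm{Cr}}(\mathcal T^kF,F^\star)=d_{\mathrm{Cr}}(\mathcal T^kF,\mathcal T^kF^\star)\le\gamma^{k/2}\,d_{\mathrm{Cr}}(F,F^\star)<\infty,
$$

which is part 3. The case $k=1$ shows that $\mathcal TF\in\mathcal X^{\mathrm{cdf}}$. If $\mathcal TF=F$, letting $k\to\infty$ shows that $F=F^\star$. ∎

### 4.3 Identification with the soft return

The series $Z$ pairs each reward with the next entropy term. Wang et al. (2026b) bracket the same terms differently, defining the soft return as

$$
Z^\pi:=R_0+\sum_{t\ge1}\gamma^t\bigl[R_t-\alpha\log\pi(A_t\mid S_t)\bigr].
$$

To identify the fixed point with its law, they additionally assume that $Z^\pi$ is *admissible*: it is defined almost surely and its CDF field lies in $\mathcal X^{\mathrm{cdf}}$. We recover their conclusion, and find that this assumption is often automatic.

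**Corollary 4 (The fixed point is the law of the soft return).** *Let Assumption 1 hold. If $Z^\pi$ is admissible, then its CDF field is $F^\star$. Admissibility holds whenever $\gamma^nR_n\to0$ almost surely under every $\mathbb P_x$, and in particular when $\sup_x\mathbb E_x|R_0|<\infty$.*

**Proof.** We have $Z^\pi=B_0+\gamma W$, where $W$ is the soft return of the trajectory started at time 1. As in Step 2, the CDF field of $Z^\pi$ is fixed by $\mathcal T$. If it lies in $\mathcal X^{\mathrm{cdf}}$, it equals $F^\star$ by uniqueness.

The partial sum of $Z^\pi$ up to $t=n$ is $\sum_{t<n}\gamma^tB_t+\gamma^nR_n$. Hence $\gamma^nR_n\to0$ gives $Z^\pi=Z$, which is admissible by (3). Finally, if $\sup_x\mathbb E_x|R_0|<\infty$, then $\mathbb E_x\sum_n\gamma^n|R_n|<\infty$, so $\gamma^nR_n\to0$ almost surely. ∎

**Remark 5 (On the bracketing).** Assumption 1 alone does not make $Z^\pi$ admissible. Take $\alpha>0$ and states $s=0,1,2,\dots$, with transitions $s\to s+1$ and reward $\gamma^{-s}$. Let $\pi(\cdot\mid s)$ be uniform on an interval of length $\exp(-\gamma^{-s}/\alpha)$. Then every $B_t$ vanishes, so $Z=0$. In contrast, $Z^\pi=\gamma^{-s}$ from state $s$, which is unbounded in $s$.

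## 5 An exact criterion for domain preservation

Step 3 deduces invariance from the presence of a fixed point. The converse also holds, so the argument applies in every case in which the domain is invariant. Note from (2) that $(\mathcal TH)_x$ is the CDF of $B_0$ under $\mathbb P_x$.

**Proposition 6 (Invariance is equivalent to a fixed point).** *Without Assumption 1, the following are equivalent:*

- *(a) $K:=d_{\mathrm{Cr}}(\mathcal TH,H)<\infty$;*
- *(b) $\mathcal T$ has a fixed point in $\mathcal X^{\mathrm{cdf}}$;*
- *(c) $\mathcal T$ maps $\mathcal X^{\mathrm{cdf}}$ into itself.*

*When they hold, all conclusions of Theorem 3 hold, and $d_{\mathrm{Cr}}(F^\star,H)\le K/(1-\sqrt\gamma)$.*

**Proof sketch.** Only (a)⇒(b) needs a further argument. Condition (a) bounds the tails of the shifts, so $Z$ converges by the Borel–Cantelli lemma. The CDF fields of its partial sums stay within $K/(1-\sqrt\gamma)$ of $H$, and Fatou's lemma passes this bound to the limit. Appendix A gives the details. ∎

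Condition (a) is strictly weaker than Assumption 1. For example, a standard Cauchy shift has no first moment, but its tail probabilities are square integrable.

Gerstenberg et al. (2024, Section 4.1) caution that, for a general metric, their one-step hypothesis may not place the return law in the domain. For the Cramér metric they use a moment of order $1/2$ instead. Proposition 6 shows that the one-step hypothesis suffices for this metric.

## 6 Discussion

The spectral results of Wang et al. (2026b) follow from Theorem 3 without change. Their spectral operator is $\mathbb V\mathcal T\mathbb V^{-1}$, where $\mathbb V$ is a bijection from $\mathcal X^{\mathrm{cdf}}$ onto the admissible spectral domain. The metric on that domain is defined so that $\mathbb V$ is an isometry. Contraction, uniqueness and convergence therefore transfer directly.

The explicit fixed point also supplies the critic used in DSPI. By (3), the function $Q(x):=\mathbb E_xZ$ exists and is bounded in absolute value by $M/(1-\gamma)$. Taking expectations in $Z=B_0+\gamma W$ gives the scalar soft Bellman equation $Q(x)=\mathbb E_x[B_0+\gamma Q(X_1)]$. With Corollary 4, this shows that the finite-mean hypothesis in their expectation-level consistency result follows from its other hypotheses.

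The argument concerns exact evaluation of a fixed policy. A projected operator generally has no such series for its fixed point, and completeness remains the natural tool there.

## 7 Conclusion

Soft policy evaluation under the Cramér geometry rests on two applications of (1). One gives the factor $\sqrt\gamma$, and the other puts the law of the discounted sum of soft shifts in the admissible domain. Once distances are measured from that law, invariance, uniqueness and geometric convergence follow together.

## Appendix A. Proof of Proposition 6

Step 1 in the proof of Theorem 3 uses no moment assumption, and Step 3 needs only Step 1 and some fixed point in $\mathcal X^{\mathrm{cdf}}$. Hence (b) implies (c). Since $H\in\mathcal X^{\mathrm{cdf}}$, (c) implies (a).

Assume (a). For every $x$ and $u>0$,

$$
\begin{aligned}
K^2&\ge\int_{-u}^0\mathbb P_x(B_0\le z)^2\,dz+\int_0^u\mathbb P_x(B_0>z)^2\,dz\\
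&\ge u\bigl[\mathbb P_x(B_0<-u)^2+\mathbb P_x(B_0>u)^2\bigr]\ \ge\ \frac u2\,\mathbb P_x(|B_0|>u)^2 .
\end{aligned}
$$

Taking $u=\gamma^{-t/2}$ and using the Markov property yields

$$
\mathbb P_x\bigl(|B_t|>\gamma^{-t/2}\bigr)\le\sqrt2\,K\gamma^{t/4}.
$$

These bounds are summable. By the Borel–Cantelli lemma, almost surely $\gamma^t|B_t|\le\gamma^{t/2}$ for all large $t$. Thus $Z$ converges absolutely, and the decomposition $Z=B_0+\gamma W$ gives $\mathcal TF^\star=F^\star$ as in Step 2.

The same decomposition shows, by induction on $n$, that $\mathcal T^nH$ is the CDF field of $Z_n:=\sum_{t<n}\gamma^tB_t$. By Step 1,

$$
d_{\mathrm{Cr}}(\mathcal T^nH,H)\le\sum_{j<n}d_{\mathrm{Cr}}(\mathcal T^{j+1}H,\mathcal T^jH)\le\sum_{j<n}\gamma^{j/2}K\le\frac{K}{1-\sqrt\gamma}.
$$

Fix $x$. Since $Z_n\to Z$ almost surely, $(\mathcal T^nH)_x(z)\to F^\star_x(z)$ at every continuity point of $F^\star_x$, and hence for almost every $z$. Fatou's lemma gives $\|F^\star_x-H_x\|\le K/(1-\sqrt\gamma)$. This proves (b) and the stated bound. Steps 1 and 3 then give the remaining conclusions of Theorem 3. ∎
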